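\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tu}{\tilde u}
\newcommand{\tq}{\tilde q}
\newcommand{\tP}{\tilde\Phi}

\begin{document}
\title[Fisher information regularization in rough media]
{Fisher information regularization of Wasserstein gradient flows
in rough media and on unstructured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gradient flow; Fisher information; Quantum drift-diffusion;
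Finite volumes; Homogenization.}

\begin{abstract}
We study the Wasserstein gradient flow of an aggregation-diffusion energy plus a
fixed multiple of the Fisher information. For Lipschitz pressure and bounded
measurable potentials, we prove that this fourth order equation has a unique
entropy solution for every initial probability density. The Laplacian may be
replaced by any symmetric Markov generator with bounded heat kernels on a
probability space. This covers nonconvex Lipschitz domains and measurable elliptic
coefficients in every dimension, and the solution is stable under homogenization.
A finite volume version of the one-step scheme of Li, Lu and Wang converges to this
solution on every sequence of meshes on which the linear elliptic problem
converges, with no relation between time step and mesh. For the pure Fisher
information flow, this condition on the meshes is also necessary. On Lipschitz
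domains, data of finite Fisher information give energy dissipating weak solutions.
In that class and in dimension $d\le3$, existence and uniqueness extend to Newtonian
interactions and to porous medium pressures, with exponent at most $7/4$ if $d=3$.
\end{abstract}

\maketitle

\section{Introduction}
Consider the evolution of a probability density $\rho$ on $\Omega\subset\mathbb R^d$ by
\begin{equation}\label{pde}
\partial_t\rho=2\nabla\cdot(\rho A\nabla\psi),\qquad
\psi=-\frac{\nabla\cdot(A\nabla\sqrt\rho)}{\sqrt\rho}+U'(\rho)+V+W\rho ,
\end{equation}
with no-flux conditions for $\sqrt\rho$ and $\psi$. The symmetric matrix $A(x)$
describes the medium, and $W\rho(x)=\int W(x,y)\rho(y)\rd y$. Formally, \eqref{pde}
is the Wasserstein gradient flow of
\[
\F(\rho)=\int A\nabla\sqrt\rho\cdot\nabla\sqrt\rho+\E(\rho),\qquad
\E(\rho)=\int\Big(U(\rho)+V\rho+\frac12\rho\,W\rho\Big).
\]
The first term is a quarter of the Fisher information. For $A=I$ and $\E=0$ one
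obtains the Derrida--Lebowitz--Speer--Spohn (DLSS) equation \cite{DLSS}. With
linear diffusion and Coulomb repulsion one obtains the quantum drift-diffusion
model of semiconductors.

Li, Lu and Wang \cite{LLW} use the Fisher information to regularize the
Jordan--Kinderlehrer--Otto scheme \cite{JKO}, and they reduce the dynamic transport
problem to a single inner time step. When the weight of the Fisher information is
held fixed, which is their ``exact case'', the scheme can be normalized to
\begin{equation}\label{LLWscheme}
\rho^{k+1}=\arg\min_{\rho,m}\ \frac1{4\tau}\int\frac{|m|^2}{\rho}+\F(\rho)
\quad\text{subject to}\quad \rho-\rho^k+\nabla\cdot m=0 .
\end{equation}
It is formally consistent with \eqref{pde} for $A=I$. Their spatial discretization
is designed with unstructured grids and higher order energies in mind. This raises
two questions. On which meshes does such a scheme converge? And is there a
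well-defined limit on the domains with reentrant corners and material interfaces
for which unstructured meshes are needed?

Earlier work falls into three groups. The first constructs weak solutions in
several dimensions from an estimate on $\int\rho|\nabla^2\log\rho|^2$, on the torus
\cite{JM} or on convex domains \cite{GST}. Such solutions need not be unique
\cite{JM}. The second uses the monotonicity of the DLSS operator in the variable
$\sqrt\rho$, which goes back to \cite{JP,JM}. Fischer \cite{Fischer} proved
uniqueness in a class of solutions with $H^2$ regularity. The closest work to ours
is that of Matthes, Savar\'e and Schlichting \cite{MSS}. For $A=I$, $\E=0$ and convex
$\Omega$, they construct a canonical contraction semigroup in every dimension and
characterize it by a one-sided weak formulation. Both groups rely on second
derivatives of the solution. At a reentrant corner or a jump of $A$, even the linear
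elliptic problem fails to have $H^2$ solutions.

The third group concerns discretization. Convergence to weak solutions is known in
one dimension \cite{MO,MRSS}, and long time behavior has been analyzed on uniform
grids \cite{MM,MS}. For a second order equation, the linear Fokker--Planck equation,
a one-step variational finite volume scheme is shown to converge in \cite{CGT}. We
know of no convergence theorem for \eqref{pde} on unstructured meshes. One
difficulty is that discrete transport distances need not converge to the
Wasserstein distance on such meshes \cite{GKM}.

We show that the linear operator $L=\nabla\cdot(A\nabla\,\cdot\,)$ alone decides
both questions. Suppose that $\rho U''(\rho)$, $V$ and $W$ are bounded. Our main
result, Theorem~\ref{main}, has four parts.
\begin{itemize}
\item Equation \eqref{pde} has a unique entropy solution for every initial density,
for every symmetric Markov generator $L$ with bounded heat kernels.
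\item A graph version of \eqref{LLWscheme} converges to it whenever the graphs give
a convergent approximation of the linear equation $w-Lw=f$. Vacuum is allowed, and
the time step may tend to zero at any speed.
\item For $\E=0$, convergence for all data forces this linear condition.
\item The solution depends continuously on the resolvent of $L$. In particular
\eqref{pde} homogenizes, with the effective matrix of the linear problem.
\end{itemize}
On Lipschitz domains and for $\sqrt{\rho_0}\in H^1$, Theorem~\ref{domain} shows that
the solution satisfies \eqref{pde} weakly and dissipates $\F$. For $d\le3$ it also
gives existence and uniqueness, among solutions of bounded Fisher information, for
Newtonian kernels and porous medium pressures (with exponent at most $7/4$ if $d=3$).

The notion of solution, an inequality for $\sqrt\rho$ combined with conservation of
mass, is adapted from \cite{MSS}, where regularization by the heat semigroup also
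appears. Our main tool is Kru\v zkov's doubling of variables \cite{Kr}, carried out
with the heat kernel of $L$. All terms containing a derivative of the kernel then
cancel exactly, so neither Hessian estimates nor derivatives of the potentials are
needed. Applied to two members of an approximating sequence, in the spirit of
DiPerna \cite{DP}, the same identity turns weak convergence into strong convergence.
This is why no discrete compactness theorem is required.

Section~\ref{s2} develops this comparison argument. Section~\ref{s3} treats the
fully discrete scheme and proves the main theorem. Section~\ref{s4} deals with
Lipschitz domains and examples, and Section~\ref{s5} lists what remains open.

\section{Gradient flows with Fisher information regularization}\label{s2}
We first define solutions, then prove uniqueness, and finally give a convergence
criterion for approximate solutions.

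\subsection{Setting and entropy solutions}
Let $(\Omega,\mathrm dx)$ be a probability space. We write $\|\cdot\|$ and
$\ip\cdot\cdot$ for the norm and product of $L^2(\Omega)$, and $Q_T=(0,T)\times\Omega$.
Throughout we assume:
\begin{itemize}
\item[(L)] $L$ is self-adjoint and nonpositive on $L^2(\Omega)$. For each $\sigma>0$,
$P_\sigma=e^{\sigma L}$ has a bounded kernel $g_\sigma\ge0$, and $P_\sigma1=1$.
\end{itemize}
The main example is the following.
\begin{itemize}
\item[(D)] $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, scaled to have volume
one. The matrix $A$ is measurable, symmetric, bounded and uniformly elliptic, and
$-L$ is the operator of the form $\int A\nabla u\cdot\nabla u$ on $H^1(\Omega)$.
\end{itemize}
In case (D) one has $0\le g_\sigma\le C\sigma^{-d/2}$ for $\sigma\le1$
\cite[Section 2.4]{Davies}.

Let $\D(L)$, or simply $\D$, consist of the $w$ in the domain of $L$ with
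$\|w\|_L:=\|w\|_\infty+\|Lw\|_\infty<\infty$. Since $P_\sigma$ is Hilbert--Schmidt,
$L^2(\Omega)$ has a countable basis of eigenfunctions of $L$, and they lie in $\D$.
The operator $LP_\sigma=P_{\sigma/3}(LP_{\sigma/3})P_{\sigma/3}$ maps $L^1$ to $L^\infty$,
so it has a bounded \emph{symmetric} kernel $\ell_\sigma$. For a.e.\ $y$ we have
$g_\sigma(\cdot,y)\in\D$ and $Lg_\sigma(\cdot,y)=\ell_\sigma(\cdot,y)$.

We always take $U\in C[0,\infty)\cap C^2(0,\infty)$, $V\in L^\infty(\Omega)$, and $W$
measurable and symmetric. The basic assumption on the energy is
\begin{itemize}
\item[(E1)] $|\rho U''(\rho)|\le\Lambda$ for all $\rho>0$, and $W$ is bounded.
\end{itemize}
No convexity is required. Put
\[
u=\sqrt\rho,\qquad h(u)=U'(u^2),\qquad \Phi[u]=h(u)+V+Wu^2 .
\]
Products containing a factor $u$ are set to zero where $u=0$. Under (E1), for $a,b>0$,
\begin{equation}\label{logmean}
|h(a)-h(b)|\le2\Lambda|\log(a/b)|,\qquad ab\,(h(a)-h(b))^2\le4\Lambda^2(a-b)^2 ,
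\end{equation}
because $\sqrt{ab}\,|\log(a/b)|\le|a-b|$. In that case we set
$K=4(\Lambda^2+\|W\|_\infty^2)$.

For smooth positive solutions, \eqref{pde} is equivalent to
\[
\partial_tu=L(\psi u)-\psi Lu,\qquad \psi=\Phi[u]-q,\qquad Lu=qu .
\]
This system involves only $L$, and it is what we mean by \eqref{pde} under (L).

\begin{definition}[Entropy solution]\label{def}
Let $u_0\ge0$ and $\|u_0\|=1$. An entropy solution is a curve
$u\in C([0,\infty);L^2)$ with $u\ge0$, $\|u(t)\|=1$ and $u(0)=u_0$, for which there is a
function $q$ with the following properties. With $\Phi=\Phi[u]$, we have
$u(q^2+\Phi^2)\in L^1(Q_T)$ for all $T$, and
\begin{align}
\mathsf R(\gamma,w)&:=\iint\gamma\,u\,(qw-Lw)=0,\label{R}\\
\mathsf S(\gamma,w)&:=-\iint\gamma'uw-\gamma(0)\ip{u_0}w
-\iint\gamma\,u\,(q-\Phi)(qw-Lw)\ge0\label{S}
\end{align}
for all nonnegative $\gamma\in C_c^1[0,\infty)$ and all nonnegative $w\in\D$.
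\end{definition}

Condition \eqref{R} determines $q$ on $\{u>0\}$. We use two elementary facts
repeatedly. First, if $w\in\D$ and $\inf w>0$, then
\begin{equation}\label{lower}
(q-\Phi)(qw-Lw)\ge-\frac w4\Big(\Phi-\frac{Lw}w\Big)^2\ge-C_w(1+\Phi^2).
\end{equation}
Second, let $v\ge0$, $\|v\|=1$ and $\limsup\|v_j\|\le1$. Testing with
$w=P_\sigma v+\sigma$ and letting $\sigma\to0$ shows that
\begin{equation}\label{trace}
\liminf\ip{v_j}w\ge\ip vw\ \text{ for all }w\in\D\text{ with }\inf w>0
\quad\Longrightarrow\quad\|v_j-v\|\to0 .
\end{equation}

\subsection{Doubling of variables and uniqueness}
Fix $0\le\alpha\in C_c^1[0,T)$ and an even mollifier $\eta_\sigma$ supported in
$[-\sigma,\sigma]$. For small $\sigma$ define a measure on $Q_T\times Q_T$ by
\[
\mathrm d\pi_\sigma=\Gamma(t,s)\,g_\sigma(x,y)\rd t\rd x\rd s\rd y,\qquad
\Gamma(t,s)=\alpha\big(\tfrac{t+s}2\big)\eta_\sigma(t-s).
\]
For $1<p<\infty$, $P_\sigma$ is a strongly continuous contraction semigroup on $L^p$.
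Hence the following bilinear form is bounded on $L^p(Q_T)\times L^{p'}(Q_T)$, and
\begin{equation}\label{diag}
\int f(t,x)\tilde f(s,y)\rd\pi_\sigma\longrightarrow\iint\alpha f\tilde f
\qquad(\sigma\to0).
\end{equation}
In integrals against $\pi_\sigma$, the first of two solutions is always evaluated at
$(t,x)$ and the second at $(s,y)$.

Consider any triple $a=(u,q,\Phi)$ with $0\le u\in L^\infty(0,T;L^2)$ and
$u(q^2+\Phi^2)\in L^1(Q_T)$, together with a datum $u_0$. Let $\mathsf R_a$ and
$\mathsf S_a$ be the expressions in \eqref{R} and \eqref{S}. For a second such triple
$\tilde a$, put $\gamma_s=\Gamma(\cdot,s)$, $w_y=g_\sigma(\cdot,y)$ and
\begin{align*}
\mathsf E(a,\tilde a)&=\iint\tu(s,y)\Big[\mathsf S_a(\gamma_s,w_y)
+(\tq-\tP)(s,y)\,\mathsf R_a(\gamma_s,w_y)\Big]\rd s\rd y,\\
\mathsf T_\sigma(u,\tu)&=-\iint\alpha'\big(\tfrac{t+s}2\big)\eta_\sigma(t-s)
\ip{u(t)}{P_\sigma\tu(s)}\rd t\rd s\\
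&\qquad-\int\Gamma(0,s)\big[\ip{u_0}{P_\sigma\tu(s)}+\ip{\tu_0}{P_\sigma u(s)}\big]\rd s .
\end{align*}

\begin{lemma}\label{doubling}
For any two such triples,
\begin{equation}\label{double}
\frac12\int u\tu\,(q-\tq)^2\rd\pi_\sigma+\mathsf E(a,\tilde a)+\mathsf E(\tilde a,a)
\le\mathsf T_\sigma(u,\tu)+\frac12\int u\tu\,(\Phi-\tP)^2\rd\pi_\sigma .
\end{equation}
Suppose that $u(t)\to u_0$ and $\tu(t)\to\tu_0$ in $L^2$ as $t\to0$ outside a null
set. Let $H=1-\ip u\tu$ and $H_0=1-\ip{u_0}{\tu_0}$. Then
$\mathsf T_\sigma(u,\tu)\to\int\alpha'H+\alpha(0)H_0$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Both kernels are bounded, so all integrals converge absolutely. In
$\mathsf E(a,\tilde a)+\mathsf E(\tilde a,a)$, the first two terms of \eqref{S}
contribute $\mathsf T_\sigma$, because $(\partial_t+\partial_s)\Gamma=\alpha'\eta_\sigma$.
With $X=(q-\Phi)-(\tq-\tP)$, the remaining terms are
\[
-\int\Gamma u\tu\,X\big(q\,g_\sigma(x,y)-\ell_\sigma(x,y)\big)
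+\int\Gamma u\tu\,X\big(\tq\,g_\sigma(y,x)-\ell_\sigma(y,x)\big).
\]
By symmetry $\ell_\sigma$ cancels, and $-\int u\tu\,X(q-\tq)\rd\pi_\sigma$ remains.
Now use $X(q-\tq)\ge\frac12(q-\tq)^2-\frac12(\Phi-\tP)^2$. The last claim follows from
the strong continuity of $P_\sigma$ and from $\int_0^\infty\eta_\sigma=\frac12$.
\end{proof}

\begin{theorem}[Hellinger stability]\label{unique}
Assume (L) and (E1). Any two entropy solutions satisfy
\[
\|u(t)-\tu(t)\|\le e^{Kt}\|u_0-\tu_0\|.
\]
If continuity in time is dropped from Definition~\ref{def}, and $\|u(t)\|=1$ is only
required for a.e.\ $t$, the estimate holds for a.e.\ $t$.
\end{theorem}

\begin{proof}
By \eqref{S}, \eqref{lower} and \eqref{trace}, the initial data are attained as
required in Lemma~\ref{doubling}, even without continuity. The left side of
\eqref{double} is nonnegative. With $B=V+Wu^2$ and $\tilde B=V+W\tu^2$,
\eqref{logmean} gives
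\[
\frac12\int u\tu(\Phi-\tP)^2\rd\pi_\sigma\le4\Lambda^2\int(u-\tu)^2\rd\pi_\sigma
+\int u\tu(B-\tilde B)^2\rd\pi_\sigma .
\]
The first integral on the right equals $2\iint\Gamma\,(1-\ip{u(t)}{P_\sigma\tu(s)})$,
which tends to $2\int\alpha H$. In the second, $B$ and $\tilde B$ are bounded, so we can
expand the square and apply \eqref{diag}. On the diagonal $V$ cancels, and
$|B-\tilde B|\le2\|W\|_\infty\|u-\tu\|$. Since $2H=\|u-\tu\|^2$, we obtain
$\int(\alpha'+2K\alpha)H+\alpha(0)H_0\ge0$ for all $\alpha\ge0$. Gronwall's lemma
completes the proof.
\end{proof}

\begin{remark}[Comparison with \cite{MSS}]
Let $\Omega$ be convex, $A=I$ and $\E=0$. Then $K=0$, so $\ip u\tu$ is nondecreasing.
Once existence is proved, the entropy solutions, extended by homogeneity, form a
contraction semigroup on the positive cone of $L^2$ that extends the smooth positive
solutions. By \cite[Corollary 4.6]{MSS} there is only one such semigroup. So the two
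notions of solution agree in that case.
\end{remark}

\subsection{Limits of approximate solutions}
A \emph{graph} on $\Omega$ consists of a finite partition into cells $\Omega_i$ of
positive measure and of weights $c_{ij}=c_{ji}\ge0$, such that the edges
$\{c_{ij}>0\}$ connect all cells. Grid functions are identified with functions that
are constant on cells. The graph Laplacian is
$w\mapsto|\Omega_i|^{-1}\sum_jc_{ij}(w_j-w_i)$.

We approximate $L$ by operators $L_n$ of two kinds. Either $L_n$ is a graph Laplacian,
$\Pi_n$ averages over its cells and $\D(L_n)$ is the space of grid functions; or $L_n$
satisfies (L) and $\Pi_n=I$. The sequence is called \emph{consistent} if
\begin{equation}\label{cons}
J_nf:=(1-L_n)^{-1}\Pi_nf\longrightarrow Jf:=(1-L)^{-1}f\quad\text{in }L^2,
\quad\text{for every }f\in L^2 .
\end{equation}
Then $\Pi_n\to I$ strongly, because $J$ has dense range. Continuous functions of the
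self-adjoint contractions $J_n$ also converge strongly, and in particular so do the
resolvents at any $\lambda>0$. Given $w\in\D$ with $\inf w>0$, choose $\lambda$ with
$(\lambda-L)w\ge1$ and put $w_n=(\lambda-L_n)^{-1}\Pi_n(\lambda-L)w$. By the maximum
principle,
\begin{equation}\label{wn}
w_n\ge1/\lambda,\qquad\sup_n\|w_n\|_{L_n}<\infty,\qquad
(w_n,L_nw_n)\to(w,Lw)\ \text{ in }L^2 .
\end{equation}

Let $\tau_n\ge0$ tend to zero. If $\tau_n>0$, curves $u_n$ are understood to be
constant on each interval $((k-1)\tau_n,k\tau_n]$, $k\ge0$, and $D_n$ is the backward
difference quotient. If $\tau_n=0$, they are continuous in $L^2$, and $D_n$ is the
distributional time derivative.

\begin{proposition}\label{closure}
Let $L_n$ be consistent. Let $u_n\ge0$, $u_n(0)\to u_0$ in $L^2$, $\|u_n(t)\|\to1$
locally uniformly in $t$, and $u_n(q_n^2+\Phi_n^2)\in L^1(Q_T)$ for all $T$. Suppose
that for all nonnegative $w\in\D(L_n)$,
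\begin{align}
\Big|\int u_n(q_nw-L_nw)\Big|&\le r_n(t)\|w\|_{L_n},\label{A1}\\
D_n\ip{u_n}w&\ge\int u_n(q_n-\Phi_n)(q_nw-L_nw)-r_n(t)\|w\|_{L_n},\label{A2}
\end{align}
where $r_n\to0$ in $L^1(0,T)$ for all $T$. Assume one of the following.
\begin{itemize}
\item[(a)] (E1) holds, $\|u_n(t)\|=1$, and $\Phi_n=h(u_n)+\Pi_n(V+Wu_n^2)$.
\item[(b)] $u_n(t)\to u(t)$ in $L^2$ locally uniformly, with $u$ continuous. For some
$p\in[2,\infty)$ and all $T$, the functions $u_n$, $u_n\Phi_n$, $u_n\Phi_n^2$ converge to
$u$, $u\Phi[u]$, $u\Phi[u]^2$ in $L^p(Q_T)$, $L^2(Q_T)$, $L^{p'}(Q_T)$ respectively.
\end{itemize}
Then a subsequence converges in $L^2$, locally uniformly in time, to an entropy
solution $u$ with datum $u_0$. Along it, $q_n\to q$ a.e.\ on $\{u>0\}$.
\end{proposition}

\begin{proof}
By a diagonal argument we may fix $T$. We pass to subsequences freely.

\emph{Step 1: bounds.} The functions $u_n(1+\Phi_n^2)$ are uniformly integrable; in
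case (a) they are at most $C(1+u_n^{3/2})$. Taking $w=1$ in \eqref{A2} gives
$\iint u_nq_n^2\le C$. Taking $w_n$ from \eqref{wn} and using \eqref{lower}, we get
\begin{equation}\label{onesided}
\ip{u_n(t)}w\ge\ip{u_n(s)}w-\omega_w(t-s)-o(1)
\end{equation}
uniformly for $0\le s\le t\le T$, where $\omega_w$ is a modulus of continuity. Let $u$ be
a weak-$*$ limit of $u_n$ in $L^\infty(0,T;L^2)$, and put $H=1-\|u\|^2\ge0$. By
\eqref{onesided} and \eqref{trace}, $u(t)\to u_0$ as $t\to0$ outside a null set.

\emph{Step 2: passage from $L_n$ to $L$.} By the subsequence splitting lemma for
bounded sequences in $L^1$ \cite[Section 5.2]{AK}, there are sets $Z_n\subset Q_T$ with
$|Z_n|\to0$ such that $u_nq_n^2\mathbf 1_{Z_n^c}$ is uniformly integrable. Redefine $q_n$
as zero on $Z_n$. This lowers the quadratic term in \eqref{A2}. It changes the time
integrals of the terms linear in $q_n$ by at most
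$C\|w\|_{L_n}(\iint_{Z_n}u_n(1+\Phi_n^2))^{1/2}$, which tends to zero.

All integrands are now uniformly integrable. So after testing with $w_n$ we may
replace $(w_n,L_nw_n)$ by $(w,Lw)$. For $a_n=(u_n,q_n,\Phi_n)$ and the datum $u_0$, this
gives
\begin{equation}\label{res}
\mathsf R_{a_n}(\gamma,w)\to0,\qquad\liminf\mathsf S_{a_n}(\gamma,w)\ge0
\end{equation}
whenever $\gamma\ge0$ and $\inf w>0$. Both expressions are linear in $w$ and bounded by
$C\|\gamma\|_{C^1}\|w\|_L$, so \eqref{res} extends to all nonnegative $w\in\D$.

Fix $\sigma$. By dominated convergence, $\mathsf R_{a_n}(\gamma_s,w_y)$ and the negative
part of $\mathsf S_{a_n}(\gamma_s,w_y)$ tend to zero in $L^4(Q_T)$ as functions of $(s,y)$.
The functions $u_l$ and $u_l(q_l-\Phi_l)$ are bounded in $L^{4/3}(Q_T)$. Hence
$\mathsf E(a_n,a_l)\ge-o(1)$ as $n\to\infty$, uniformly in $l$.

\emph{Step 3: strong convergence of $u_n$.} Apply \eqref{double} to $a_n$ and $a_l$. Let
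$l\to\infty$, then $n\to\infty$, then $\sigma\to0$, and write $\overline{\lim}$ for this
iterated upper limit. Weak convergence and Lemma~\ref{doubling} give
$\overline{\lim}\,\mathsf T_\sigma(u_n,u_l)=\int\alpha'H$. We claim that
\begin{equation}\label{pot}
\overline{\lim}\ \frac12\int u_nu_l(\Phi_n-\Phi_l)^2\rd\pi_\sigma\le C\int\alpha H,
\end{equation}
with $C$ independent of $\alpha$. In case (b), expanding the square and using
\eqref{diag} shows that the left side is zero.

In case (a), \eqref{logmean} bounds the contribution of $h$ by a multiple of
$\int(u_n-u_l)^2\rd\pi_\sigma$, whose iterated limit is $2\int\alpha H$. For the other
terms put $B_n=\Pi_n(V+Wu_n^2)$ and $B=V+Wu^2$. Then
\[
|B_n-B|\le|\Pi_nB-B|+2\|W\|_\infty\|u_n(t)-u(t)\|,
\]
and likewise for $B_l$. There are three contributions to estimate.
\begin{itemize}
\item The function $\Pi_nB-B$ is bounded and tends to zero in measure. As $g_\sigma$ is
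bounded, its contribution vanishes for fixed $\sigma$.
\item We have $\|u_n(t)-u(t)\|^2\to H(t)$ weakly-$*$ in $L^\infty(0,T)$, and
$\ip{u_n(t)}{P_\sigma u_l(s)}\le1$. This term contributes at most $C\int\alpha H$.
\item The integral $\int u_nu_l(B(t,x)-B(s,y))^2\rd\pi_\sigma$ converges to the same
integral with $u$ in both places. That tends to zero with $\sigma$, by \eqref{diag}.
\end{itemize}
This proves \eqref{pot}. Therefore
\begin{equation}\label{cauchy}
0\le\overline{\lim}\ \frac12\int u_nu_l(q_n-q_l)^2\rd\pi_\sigma\le\int(\alpha'+C\alpha)H .
\end{equation}
Taking $\alpha=e^{-Ct}\alpha_1$ with $\alpha_1$ nonincreasing yields $H=0$. So
$u_n\to u$ in $L^2(Q_T)$, and the middle term of \eqref{cauchy} vanishes for every $\alpha$.

\emph{Step 4: convergence of $q_n$.} Let $b_n=\arctan q_n$, and let $b$ and $\hat b$ be
weak-$*$ limits of $b_n$ and $b_n^2$. Since $|b_n-b_l|\le|q_n-q_l|$, \eqref{cauchy} and
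\eqref{diag} give $\iint\alpha u^2(\hat b-b^2)=0$. Hence, along a subsequence, $q_n$
converges a.e.\ on $\{u>0\}$ to some $q$. By Fatou's lemma $uq^2\in L^1(Q_T)$. As
$|Z_n|\to0$, a subsequence of the original $q_n$ has the same limit.

On $\{u>0\}$ we have $\Phi_n\to\Phi[u]$ in measure, and on $\{u=0\}$ we have
$u_n(1+\Phi_n^2)\to0$ in $L^1$. Vitali's theorem on the first set and the
Cauchy--Schwarz inequality on the second show that $u_nq_n$, $u_n\Phi_n$ and
$u_nq_n\Phi_n$ converge in $L^1$ to $uq$, $u\Phi[u]$ and $uq\Phi[u]$. With Fatou's lemma
for $u_nq_n^2$, \eqref{res} yields \eqref{R} and \eqref{S}. This finishes case (b).

\emph{Step 5: time regularity in case (a).} For a.e.\ $t_0$, the shifted function
$u(t_0+\cdot)$ satisfies \eqref{R} and \eqref{S} with datum $u(t_0)$.
Theorem~\ref{unique} gives $\|u(t+t_0)-u(t)\|\le e^{Kt}\|u(t_0)-u_0\|$ for a.e.\ $(t,t_0)$.
So $u$ has a continuous representative.

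Finally let $t_n\to t$. If $t>0$, apply \eqref{onesided} between $t_n$ and a time $s<t$
at which $u_n(s)\to u(s)$, and then let $s\uparrow t$. If $t=0$, take $s=0$. In both cases
\eqref{trace} gives $u_n(t_n)\to u(t)$. This is locally uniform convergence.
\end{proof}

\section{Full discretization and convergence}\label{s3}
In this section we assume (E1). We define the scheme on a graph, verify the
hypotheses of Proposition~\ref{closure}, and prove the main theorem.

\subsection{Spatial discretization}
Fix a graph with Laplacian $L_n$ and a time step $\tau=\eps^2$. Define
\[
\F_n(\rho)=\sum_{\{i,j\}}c_{ij}(\sqrt{\rho_i}-\sqrt{\rho_j})^2+\E(\rho),\qquad
\Psi_{ij}(\rho,m)=\sup_{z\in\mathbb R}\big\{m_{ij}z-\theta_{ij}(\cosh\eps z-1)\big\},
\]
where $\theta_{ij}=2c_{ij}\sqrt{\rho_i\rho_j}$ and the sum runs over edges. The function
$\Psi_{ij}$ is lower semicontinuous and jointly convex. For small fluxes it equals
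$m_{ij}^2/(4\tau c_{ij}\sqrt{\rho_i\rho_j})$ to leading order. Our version of
\eqref{LLWscheme} is
\begin{equation}\label{scheme}
\begin{dcases}
\rho^{k+1}\in\arg\min_{\rho\ge0,\ m_{ij}=-m_{ji}}\ \sum_{\{i,j\}}\Psi_{ij}(\rho,m)+\F_n(\rho),\\
\text{subject to }\ |\Omega_i|(\rho_i-\rho_i^k)+\sum_jm_{ij}=0 ,
\end{dcases}
\qquad\rho^0=\Pi_n\rho_0 .
\end{equation}
The time step is that of \cite{LLW}, but the edge terms are different: there,
arithmetic means and differences of $\log\rho$ are used. The $\cosh$ cost comes from
the large deviation theory of Markov chains \cite{MPR}. We choose it because it makes
the Hopf--Cole transform of the Schr\"odinger bridge problem (see \cite{LL}) exact on
every graph. Write $u^k=\sqrt{\rho^k}$.

\begin{theorem}\label{props}
For every graph, every $\tau>0$ and every probability density $\rho^k$ on the graph:
\begin{itemize}
\item[(i)] Problem \eqref{scheme} has a minimizer. Every minimizer is strictly
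positive, has mass one, and satisfies $\F_n(\rho^{k+1})\le\F_n(\rho^k)$.
\item[(ii)] Let $u=u^{k+1}$, $\xi=u^k/u$ and $\Phi=h(u)+\Pi_n(V+Wu^2)$. There is a grid
function $\phi$ such that, with $q=\Phi-\phi$,
\begin{equation}\label{HC}
L_n\big(ue^{\pm\eps\phi}\big)=\Big(q\pm\frac{1-\xi^2}{2\eps}\Big)ue^{\pm\eps\phi}.
\end{equation}
\item[(iii)] If $4K\tau<1$, then $\rho^{k+1}$ is unique, and any two discrete solutions
satisfy
\[
(1-4K\tau)\|u^{k+1}-\tu^{k+1}\|^2\le\|u^k-\tu^k\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The constraint preserves mass, and $\Psi_{ij}\ge|m_{ij}|/\eps-C$. So a minimizer
exists. Comparison with $(\rho^k,0)$ gives the energy inequality. Suppose that a
minimizer vanishes in some cell. Then some edge joins an empty cell to a nonempty
one. Move a fraction $\delta$ of the way toward a feasible pair with $\rho=1$, which
exists because the graph is connected. The convex terms increase by at most $C\delta$,
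and $\E$ by at most $C\delta|\log\delta|$. The Fisher term of that edge decreases by at
least $c\sqrt\delta$. For small $\delta$ this contradicts minimality.

(ii) The objective is $C^1$ near the minimizer and the constraint is linear. With a
Lagrange multiplier $\phi$, we have $m_{ij}=\eps\theta_{ij}\sinh\eps(\phi_i-\phi_j)$.
Stationarity in $\rho_i$ and the constraint then read
\begin{gather*}
\frac1{|\Omega_i|}\sum_jc_{ij}\Big(\frac{u_j}{u_i}\cosh\eps(\phi_j-\phi_i)-1\Big)=\Phi_i-\phi_i,\\
\frac1{|\Omega_i|}\sum_jc_{ij}\frac{u_j}{u_i}\sinh\eps(\phi_j-\phi_i)=\frac{1-\xi_i^2}{2\eps}.
\end{gather*}
Their sum and difference are \eqref{HC}.

(iii) Put $z=\eps(\phi-\tilde\phi)$ and $b=\eps(\Phi-\tP)$. Use the symmetry of $L_n$ on
the pair $ue^{\eps\phi},\tu e^{-\eps\tilde\phi}$ and on the pair
$ue^{-\eps\phi},\tu e^{\eps\tilde\phi}$, and subtract. By \eqref{HC},
\[
\int u\tu\,\frac{\xi^2+\tilde\xi^2}2\cosh z=\int u\tu\,\big[\cosh z+(b-z)\sinh z\big].
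\]
The left side is at least $\int u\tu\xi\tilde\xi=\ip{u^k}{\tu^k}$. By convexity the
bracket is at most $\cosh b$. Thus
\begin{equation}\label{affinity}
\ip{u^k}{\tu^k}\le\int u\tu\cosh b .
\end{equation}
Write $b=b_1+b_2$ with $|b_1|\le2\eps\Lambda|\log(u/\tu)|$ and
$|b_2|\le2\eps\|W\|_\infty\|u-\tu\|$. The condition $4K\tau<1$ gives $4\eps\Lambda\le1$
and $|2b_2|\le\sqrt2$. Since $\cosh(cs)-1\le c^2(\cosh s-1)$ for $|c|\le1$, and
$\cosh s-1\le s^2$ for $|s|\le\sqrt2$, we get
\[
u\tu(\cosh2b_1-1)\le8\tau\Lambda^2(u-\tu)^2,\qquad
\cosh2b_2-1\le16\tau\|W\|_\infty^2\|u-\tu\|^2 .
\]
By convexity, $\int u\tu(\cosh b-1)\le2K\tau\|u-\tu\|^2$. All four functions in
\eqref{affinity} have norm one, so (iii) follows.
\end{proof}

\subsection{Consistency}
With the notation of Theorem~\ref{props}(ii), let $z=\eps\phi$,
$\zeta=\xi-1/\cosh z$, and
\[
\Theta=\frac{\zeta^2}2\cosh z+z\sinh z-\frac{(\cosh z-1)^2}{2\cosh z}.
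\]

\begin{lemma}\label{consistency}
For every grid function $w$,
\begin{equation}\label{exact}
\ip{u^{k+1}-u^k}w=\int u\Theta w+\eps\int u\sinh z\,(L_nw-\Phi w).
\end{equation}
There are $\tau_0$ and $C$, depending only on $\E$, with the following property. For
$\tau\le\tau_0$, the piecewise constant interpolants of $(u,q,\Phi)$ satisfy \eqref{A2}
for $w\ge0$ and \eqref{A1} for all $w$, with $\int_0^Tr_n\le C\tau^{1/4}(1+T)$.
\end{lemma}

\begin{proof}
Test both equations \eqref{HC} with $w$, then subtract and add:
\begin{align}
\int u\sinh z\,(L_nw-qw)&=\frac1{2\eps}\int uw(1-\xi^2)\cosh z,\label{odd}\\
\int u\cosh z\,(L_nw-qw)&=\frac1{2\eps}\int uw(1-\xi^2)\sinh z.\label{even}
\end{align}
Identity \eqref{exact} follows from \eqref{odd} and
\[
1-\xi=\frac{1-\xi^2}2\cosh z+\frac{\zeta^2}2\cosh z-\frac{(\cosh z-1)^2}{2\cosh z}.
\]
The last fraction is at most $\frac12(\cosh z-1)\le\frac14z\sinh z$. Since
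$1/\cosh z\le1-z^2/2+z^4/4$, it is also at most $\frac12(\cosh z-1-z^2/2)+z^4/8$.
Comparing Taylor coefficients, the latter is at most $z(\sinh z-z)$. Therefore
\begin{equation}\label{Theta}
\Theta\ge z^2,\qquad\Theta\ge\tfrac12\zeta^2\cosh z+\tfrac34z\sinh z .
\end{equation}

By (E1), $|\Phi|\le C+2\Lambda|\log u|$. As $\|u\|=1$, this gives $\int ue^{c|\Phi|}\le C$
for some $c>0$. Put $b=\eps(1+|\Phi|)$. For an odd increasing function $f$ and
$\delta>0$, distinguishing the cases $b\le\delta|z|$ and $b>\delta|z|$ shows
\[
b|f(z)|\le\delta zf(z)+bf(b/\delta).
\]
Apply this with $f=\sinh$, $\delta=\frac14$, and then with $f(z)=\sinh z-z$,
$\delta=\sqrt\eps$. For small $\tau$ we obtain
\begin{equation}\label{young}
\int ub|\sinh z|\le\frac13\int u\Theta+C\tau,\qquad
\int ub|\sinh z-z|\le C\sqrt\eps\Big(\tau+\int u\Theta\Big).
\end{equation}
By the first bound and \eqref{exact} with $w=1$, the sum of $\int u\Theta$ over all steps
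up to time $T$ is at most $C(1+T)$. So the function
$r_n=C\sqrt\eps\,(1+\tau^{-1}\int u\Theta)$ has the stated integral.

For $w\ge0$, use $\Theta\ge\tau\phi^2$ in \eqref{exact}, and replace $\sinh z$ by
$\eps\phi$ using the second bound in \eqref{young}. This gives \eqref{A2}, since
$\phi(\phi w+L_nw-\Phi w)=(q-\Phi)(qw-L_nw)$.

For \eqref{A1}, note that $1-\xi^2=\tanh^2z-2\zeta/\cosh z-\zeta^2$. By \eqref{Theta}, this
implies $|(1-\xi^2)\sinh z|\le C\Theta$. Also
$\eps(\cosh z-1)(1+|q|)\le(b+|z|)|\sinh z|$. Hence \eqref{even} and \eqref{young} give
\[
\Big|\int u(qw-L_nw)\Big|\le\frac C\eps\Big(\tau+\int u\Theta\Big)\|w\|_{L_n}
\le r_n\|w\|_{L_n}.\qedhere
\]
\end{proof}

\subsection{Convergence}
\begin{theorem}[Main theorem]\label{main}
Assume (L) and (E1).
\begin{itemize}
\item[(i)] For every probability density $\rho_0$ there is exactly one entropy solution
$u$ with $u(0)=\sqrt{\rho_0}$.
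\item[(ii)] Take any sequence of graphs satisfying \eqref{cons} and any time steps
$\tau_n\to0$. Then the solutions of \eqref{scheme} satisfy
\begin{equation}\label{conv}
\max_{k\tau_n\le T}\big\|\sqrt{\rho_n^k}-u(k\tau_n)\big\|\to0\qquad\text{for every }T .
\end{equation}
\item[(iii)] Conversely, let $\E=0$, and fix a sequence of graphs and time steps
$\tau_n\to0$. If \eqref{conv} holds for every $\rho_0$, then \eqref{cons} holds.
\item[(iv)] If operators $L_n$ satisfy (L) and \eqref{cons}, then their entropy solutions
with datum $\sqrt{\rho_0}$ converge to $u$ in $L^2$, locally uniformly in time.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Parts (i), (ii) and (iv).} We first construct a consistent sequence of graphs.
Since $L^2$ is separable, there are finite partitions whose averaging operators
converge strongly to $I$. For $0<\sigma<1$, give them the weights
\[
c_{ij}=\frac1\sigma\iint_{\Omega_i\times\Omega_j}\big((1-\sigma^2)g_\sigma+\sigma^2\big)>0 .
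\]
For fixed $\sigma$, the graph Laplacians are uniformly bounded. They converge strongly
to the operator $w\mapsto\sigma^{-1}((1-\sigma^2)P_\sigma w+\sigma^2\int w-w)$, and so do
their resolvents. By the spectral theorem, the resolvent of this operator converges
strongly to $J$ as $\sigma\to0$. A diagonal sequence satisfies \eqref{cons}.

Along any consistent sequence, $\Pi_n\rho_0\to\rho_0$ in $L^1$, so the square roots
converge in $L^2$. By Lemma~\ref{consistency} and Proposition~\ref{closure}(a), every
subsequence of the discrete solutions has a further subsequence that converges to an
entropy solution. With Theorem~\ref{unique}, this proves (i) and (ii). Part (iv) is
the same argument with $\tau_n=0$ and $r_n=0$.

\emph{Part (iii).} We linearize at the constant density. At $k=0$, \eqref{conv} gives
$\Pi_n\to I$ strongly. Let $f$ be bounded, with $\int f=0$ and $\|f\|=1$. For small
$\delta>0$ take $u_0=\sqrt{1-\delta^2}+\delta f$. Here $\Phi=0$. By \eqref{exact} with
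$w=1$, the integral $\int u_n^k$ is nondecreasing in $k$. Hence
\[
\sum_k\int u\Theta\le\delta^2+o(1),\qquad
\|u_n^k-1\|^2=2-2\int u_n^k\le2\delta^2+o(1).
\]
The functions $f_n=\delta^{-1}\int_0^\infty e^{-t}(u_n(t)-1)\rd t$ therefore satisfy
$\|f_n\|\le2$ for large $n$. By \eqref{conv} they converge in $L^2$ to a function
$f^\delta$, which depends only on the entropy solution.

Write $[w]_n=\max_{0\le j\le2}\|L_n^jw\|_\infty$. Combine \eqref{exact}, \eqref{young}, and
\eqref{A1} applied to $L_nw$. Since $q=-\phi$, this gives
\[
\big|D_n\ip{u_n}w+\ip{u_n}{L_n^2w}\big|\le\Big(\tau_n^{-1}\int u\Theta+Cr_n\Big)[w]_n .
\]
Multiply by $\delta^{-1}e^{-t}$ and integrate over $(0,\infty)$:
\begin{equation}\label{lin}
\big|\ip{f_n}{(1+L_n^2)w}-\ip fw\big|\le(C\delta+o(1))[w]_n ,
\end{equation}
uniformly in $w$.

Let $M_n=(1+L_n^2)^{-1}\Pi_n$ and $M=(1+L^2)^{-1}$. Given $\vartheta>0$, choose a
polynomial $\mathsf p$ within $\vartheta$ of $1/(s^2+(1-s)^2)$ on $[0,1]$. For
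$\|\varphi\|_\infty\le1$ take $w=J_n^2\mathsf p(J_n)\varphi$. As $J_n$ contracts $L^\infty$
and $L_nJ_n=J_n-\Pi_n$, we have $[w]_n\le C_\vartheta$. By the spectral theorem,
$\|(1+L_n^2)w-\Pi_n\varphi\|\le\vartheta$ and $\|w-M_n\varphi\|\le\vartheta$. Taking the
supremum over $\varphi$ in \eqref{lin} yields
\[
\limsup_n\|f^\delta-M_nf\|_1\le3\vartheta+C_\vartheta\delta .
\]
By (ii), the same bound holds along a consistent sequence of graphs, and there
$M_nf\to Mf$. So $\|f^\delta-Mf\|_1$ obeys this bound too. Letting $\delta\to0$ and then
$\vartheta\to0$, we find $M_nf\to Mf$ in $L^1$ for the given graphs.

For each $\vartheta$, the sequence $M_nf$ lies within $L^2$ distance $\vartheta$ of the
uniformly bounded sequence $J_n^2\mathsf p(J_n)f$. Hence the convergence also holds in
$L^2$. Since $M_n1=1$, it follows by density that $M_n\to M$ strongly. Finally,
$J_n=\chi(M_n)$ and $J=\chi(M)$ for the continuous function
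$\chi(s)=\sqrt s/(\sqrt s+\sqrt{1-s})$. This proves \eqref{cons}.
\end{proof}

\begin{remark}[Meshes]
Condition \eqref{cons} says only that the graphs solve $w-Lw=f$ correctly in the limit.
It is the object of the linear theory of two-point finite volumes, see \cite{EGH,FMP}.
The nonlinear problem adds no requirement of isotropy or uniformity.
\end{remark}

\begin{remark}[Homogenization]
In case (D), let symmetric matrices $A_n$ with uniform ellipticity bounds $H$-converge to
$A$. An example is $A_n(x)=A_1(nx)$ with $A_1$ periodic. Then the Neumann resolvents
converge strongly in $L^2$ \cite{ZKO}. By Theorem~\ref{main}(iv), the solutions of
\eqref{pde} with $A_n$ converge to the solution with $A$. For second order flows, see
\cite{GY}.
\end{remark}

\section{Lipschitz domains and examples}\label{s4}
We now work in case (D). We show that entropy solutions satisfy the continuity equation
in \eqref{pde} with equality, and we admit a second class of energies:
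\begin{itemize}
\item[(E2)] $d\le3$, $\operatorname{ess\,sup}_x\|W(x,\cdot)\|<\infty$, and
$-\Lambda\le\rho U''(\rho)\le\Lambda(1+\rho^{\kappa-1})$ for some $\kappa\ge1$, with
$\kappa\le7/4$ if $d=3$.
\end{itemize}

\subsection{Weak solutions and energy dissipation}
\begin{theorem}\label{domain}
Assume (D), and either (E1) or (E2). Let $u_0\in H^1(\Omega)$, $u_0\ge0$, $\|u_0\|=1$.
There is exactly one entropy solution $u$ that is bounded in $H^1$ on bounded time
intervals. Let $\rho=u^2$ and $\psi=\Phi[u]-q$. There is a vector field $G$, square
integrable on each $Q_T$ and zero on $\{u=0\}$, such that:
\begin{itemize}
\item[(i)] $G=u\nabla\psi$, in the sense that
$\nabla(u\chi(\psi))=\chi(\psi)\nabla u+\chi'(\psi)G$ for every $\chi\in C^1(\mathbb R)$
with $\chi$ and $\chi'$ bounded;
\item[(ii)] $\int(\rho(t)-\rho_0)\varphi=-2\int_0^t\!\int uAG\cdot\nabla\varphi$ for all
$t\ge0$ and all Lipschitz $\varphi$;
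\item[(iii)] $\F(\rho(t))+2\int_0^t\!\int AG\cdot G\le\F(\rho_0)$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (E1) put $\kappa=1$. We may assume $\Lambda\ge1$. Fix $p>4\kappa-2$ such that
$H^1\subset L^p$ compactly; this is possible in both cases. If $u$ is bounded in $H^1$,
then $Wu^2$ is bounded, and
\begin{equation}\label{growth}
|\Phi[u]|\le C(1+|\log u|+u^{2\kappa-2}),\qquad u\Phi[u]^2\le C(1+u^{p-1}).
\end{equation}

\emph{Step 1: a regularized implicit step.} We use a regularized Euler scheme, as is
customary for this equation \cite{JP,JM}. Let $\tau=1/n$. Let $U_n$ be the $C^1$ function
that equals $U$ on $[1/n,n]$ and has $\rho U_n''=1$ elsewhere, and put $h_n(u)=U_n'(u^2)$.
Let $W_n$ be $W$ truncated at $\pm n^{1/4}$, and let $\F^{(n)}$ be the corresponding
energy. Start from $u^0=\min\{\max\{u_0,1/n\},n\}$. Given $v=u^k$ and $B=V+W_nv^2$, we
seek $u=u^{k+1}$ and $\psi$ in $H^1\cap L^\infty$, with $\inf u>0$, that solve
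\begin{equation}\label{euler}
\frac{u^2-v^2}{2\tau}=\nabla\cdot(u^2A\nabla\psi)-\tau u^2\psi,\qquad
-Lu+(h_n(u)+B)u=\psi u
\end{equation}
against all $H^1$ test functions.

Note that $h_n(u)\to-\infty$ as $u\to0$, and $h_n(u)\to\infty$ as $u\to\infty$. Choose, in
this order, $\psi_-=-1/(2\tau^2)$, then $u_->0$ with $h_n(u_-)\le\psi_--\|B\|_\infty$,
then $\psi_+=\|v\|_\infty^2/(2\tau^2u_-^2)$, and then $u_+>u_-$ with
$h_n(u_+)\ge\psi_++\|B\|_\infty$. For $(\bar u,\bar\psi)$ with values in
$[u_-,u_+]\times[\psi_-,\psi_+]$, solve the linear problems
\begin{gather*}
-\nabla\cdot(\bar u^2A\nabla\psi)+\tau\bar u^2\psi=\frac{v^2-\bar u^2}{2\tau},\\
(\lambda-L)u=(\lambda+\bar\psi-h_n(\bar u)-B)\bar u .
\end{gather*}
For large $\lambda$, the last right side is increasing in $\bar u$, so it lies in
$[\lambda u_-,\lambda u_+]$. By the maximum principle, $(u,\psi)$ takes values in the same
rectangle. The solution map is continuous in $L^2\times L^2$, and its image is bounded in
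$H^1\times H^1$. Schauder's theorem gives a solution of \eqref{euler}.

\emph{Step 2: mass and energy.} Let $\mu_k=\|u^k\|^2$. The first equation gives
$\mu_{k+1}-\mu_k=-2\tau^2\int u^2\psi$. Testing the second with $u$ gives
$\int u^2\psi\ge-Cn^{1/4}(1+\mu_k)(1+\mu_{k+1})$. So $1/(1+\mu_k)$ decreases by at most
$Cn^{-7/4}$ per step. Hence $\mu_k\le2$ up to any fixed time, once $n$ is large.

Put $\xi=v/u$, $q=Lu/u$, and
\begin{gather*}
\mathsf D=\int u^2(A\nabla\psi\cdot\nabla\psi+\tau\psi^2),\qquad
\mathsf N=\int u^2A\nabla\xi\cdot\nabla\xi,\\
\mathsf Y=\int u^2(1-\xi)^2(1+\xi).
\end{gather*}
We compare the energies of $u^2$ and $v^2$ term by term. For the Fisher term,
\[
\int A\nabla u\cdot\nabla u=-\int qu^2,\qquad
\int A\nabla v\cdot\nabla v=\mathsf N-\int qv^2 .
\]
For the internal energy, $U_n+\Lambda\rho\log\rho$ is convex, and
$2\xi^2\log\xi-\xi^2+1\le2(1-\xi)^2(1+\xi)$. For the interaction,
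$\|u^2-v^2\|_1^2\le8\mathsf Y$. With $K_n=2\Lambda+4n^{1/4}$ these facts give
\[
\F^{(n)}(u^2)-\F^{(n)}(v^2)\le\int\psi(u^2-v^2)-\mathsf N+K_n\mathsf Y
=-2\tau\mathsf D-\mathsf N+K_n\mathsf Y .
\]
Testing the first equation of \eqref{euler} with $1-\xi$ yields
$\mathsf Y\le2\tau\sqrt{\mathsf D(\mathsf N+\tau\mathsf Y)}$. Multiplying by $K_n+1$ and
using Young's inequality, we get $K_n\mathsf Y\le\mathsf N+(K_n+1)^2\tau^2\mathsf D$. Thus
\begin{equation}\label{EDI}
\F^{(n)}(u^2)+(2-Cn^{-1/2})\,\tau\mathsf D\le\F^{(n)}(v^2).
\end{equation}
We have $U_n(\rho)\ge-C(1+\rho|\log\rho|)$. For mass at most $2$, the interaction energy
is bounded under (E1), and it is $O(\|u\|_4^2)$ under (E2). By the Gagliardo--Nirenberg
inequality, $\F^{(n)}(u^2)\ge c\|\nabla u\|^2-C$. The initial energies have upper limit
at most $\F(\rho_0)$. So on bounded time intervals the interpolants $u_n$ are bounded in
$H^1$, and $\sum\tau\mathsf D\le C$. In particular $|\mu_k-\mu_0|\le C\sqrt\tau$.

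\emph{Step 3: the limit.} The densities $u_n^2$ are bounded in $W^{1,1}$. By
\eqref{euler}, their increments in the dual of the Lipschitz functions are at most
$C(|t-s|+\tau)^{1/2}$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $L^1$,
locally uniformly in time, to a continuous curve. Therefore $u_n\to u$ locally uniformly
in every Lebesgue space into which $H^1$ embeds compactly.

Put $\Phi_n=h_n(u_n)+B$. It obeys \eqref{growth} uniformly in $n$, so hypothesis (b) of
Proposition~\ref{closure} follows from Vitali's theorem. We take $L_n=L$, and \eqref{A1}
is then exact. For $0\le w\in\D$, test \eqref{euler} with $w/u$ and use
$u-v\ge(u^2-v^2)/(2u)$:
\begin{align*}
\frac{\ip{u-v}w}\tau&\ge-\int A\nabla\psi\cdot(u\nabla w-w\nabla u)-\tau\int u\psi w\\
&=\int u\psi\,(Lw-qw)-\tau\int u\psi w .
\end{align*}
This is \eqref{A2} with $r_n=\sqrt{\tau\mathsf D}$. By Proposition~\ref{closure}, $u$ is
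an entropy solution, and along a subsequence $\psi_n\to\psi$ a.e.\ on $\{u>0\}$.

Let $G$ be a weak $L^2$ limit of $G_n=u_n\nabla\psi_n$, redefined as zero on $\{u=0\}$.
Then (ii) is the limit of \eqref{euler}, and (iii) follows from \eqref{EDI} by lower
semicontinuity. For (i), note that $u_n\chi(\psi_n)\to u\chi(\psi)$ in $L^2(Q_T)$. The
gradients $\chi(\psi_n)\nabla u_n+\chi'(\psi_n)G_n$ are bounded in $L^2(Q_T)$, and on
$\{u>0\}$ their weak limit is $\chi(\psi)\nabla u+\chi'(\psi)G$. On $\{u=0\}$ both sides of
(i) vanish, since the gradient of a Sobolev function is zero a.e.\ on its zero set.

\emph{Step 4: uniqueness.} Under (E1) this is Theorem~\ref{unique}. Assume (E2), and let
$u$ be any entropy solution that is bounded in $H^1$ on $[0,T]$. Put
$N(t)=\|\sqrt u\,q\|$, which lies in $L^2(0,T)$. Take $\nu=6$ if $d=3$, and $\nu$ large if
$d\le2$. Then $\|u\|_\nu\le C$, and $\|uq\|_a\le CN$ for $1/a=1/2+1/(2\nu)$. Testing
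\eqref{R} with eigenfunctions shows $P_\sigma(uq)=LP_\sigma u$ for a.e.\ $t$. Hence
$u=P_su-\int_0^sP_\sigma(uq)\rd\sigma$, and the heat kernel bound gives
\[
\|u\|_\infty\le C\big(s^{-d/(2\nu)}+s^{1-d/4-d/(4\nu)}N\big),\qquad0<s\le1 .
\]
Choose $s$ with $s^{1-d/4+d/(4\nu)}=1/(1+N)$. Then $\|u\|_\infty\le C(1+N)^\beta$, where
$\beta=2d/((4-d)\nu+d)$. For $d=3$ we have $\beta=2/3$, and for $d\le2$ we can make $\beta$
as small as we like. In both cases $\|u\|_\infty^{4\kappa-4}\in L^1(0,T)$.

Let $\tu$ be a second such solution. By \eqref{growth} and \eqref{diag}, the last
integral in \eqref{double} tends to $\iint\alpha u\tu(\Phi[u]-\Phi[\tu])^2$. As in
\eqref{logmean},
\[
u\tu\,(h(u)-h(\tu))^2\le C(1+\|u\|_\infty+\|\tu\|_\infty)^{4\kappa-4}(u-\tu)^2 .
\]
The operator $W$ maps $L^2$ to $L^\infty$ and $L^1$ to $L^2$. By interpolation it maps
$L^{4/3}$ to $L^4$. Therefore
\[
\int u\tu\,\big(W(u^2-\tu^2)\big)^2\le C\|u\|_4\|\tu\|_4\|u+\tu\|_4^2\,\|u-\tu\|^2 .
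\]
Lemma~\ref{doubling} now gives $H'\le k(t)H$ for $H=\frac12\|u-\tu\|^2$, with
$k\in L^1(0,T)$. Gronwall's lemma proves uniqueness.
\end{proof}

\subsection{Examples}
In all examples $\Omega$ and $A$ are as in (D), and the Fisher term is present.

\subsubsection{DLSS equation with a rough potential}
Take $U=W=0$ and $V\in L^\infty$, in any dimension. Then $K=0$. Both the flow and the
scheme contract the Hellinger distance, for every time step, however large or
discontinuous $V$ is.

\subsubsection{Aggregation and aggregation-diffusion}
Take $U=c\rho\log\rho$ with $c\in\mathbb R$ of either sign, and any bounded symmetric
measurable $W$. Theorems~\ref{main} and~\ref{domain} both apply in every dimension.

\subsubsection{Quantum drift-diffusion and Keller--Segel}
Let $d\le3$ and $U=c\rho\log\rho$. Let $W$ be any real multiple of the Newtonian kernel
or of the Dirichlet Green function of the Laplacian. By Theorem~\ref{domain}, each
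datum of finite Fisher information has a unique global solution in that class. For
repulsion, this covers an insulated device with reentrant corners, potential barriers
and a discontinuous coefficient $A$. For attraction, it shows that the regularized
Keller--Segel system has no critical mass.

\subsubsection{Porous medium pressure}
Theorem~\ref{domain} covers $U=\rho^\kappa/(\kappa-1)$ for every $\kappa>1$ if $d\le2$. For
$d=3$ it covers $1<\kappa\le7/4$, which includes the Thomas--Fermi exponent $5/3$.

\section{Discussion}\label{s5}
Under (L) and (E1), a fixed amount of Fisher information reduces well-posedness,
homogenization and mesh convergence of the gradient flow to the corresponding questions
for one linear operator. The scheme \eqref{scheme} has no inner time interpolation, and it
preserves mass, positivity and energy decay on every graph.

Several questions are not settled here. We do not treat a vanishing weight of the Fisher
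information, nor the arithmetic mean discretization of \cite{LLW}. Convergence of
\eqref{scheme} is proved under (E1) only, and without a rate. The cancellation in
Lemma~\ref{doubling} requires the same matrix $A$ in the mobility and in the Fisher
information. Finally, boundary conditions that do not conserve mass, such as Ohmic
contacts, would need a further argument.

\end{document}
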